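# Distribution Learning: Likelihood Is Universal, Uniform Convergence Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

For binary classification, learnability is equivalent to finite dimension, to uniform convergence, and to the success of empirical risk minimization. Lechner and Ben-David (2026) showed that the first equivalence has no analogue for learning distributions in total variation. We study the other two and find that they come apart.

First, there is no uniform convergence principle. We construct a countable class of discrete distributions that is agnostically learnable from $\tilde O(1/\varepsilon^2)$ samples, and for which every family of discriminators and every system of score-based pairwise tests fails at every sample size. So the methods of Yatracos and of Le Cam and Birgé are incomplete, however their test functions are chosen.

Second, there is a universal learning rule. On every dominated class, every learner is matched within a factor of 2, at the same sample size, by a deterministic proper rule that maximizes a penalized and tempered likelihood.

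**Keywords:** PAC learnability, classes of probability distributions, uniform convergence, minimum distance estimation, maximum likelihood.

## 1. Introduction

We ask how much of the fundamental theorem of statistical learning carries over to learning probability distributions in total variation distance. For binary classification that theorem answers three questions (Blumer et al., 1989). A class is learnable *when* its VC dimension is finite, *because* empirical averages converge uniformly, and *by* empirical risk minimization (ERM).

For distribution learning, attention has centered on the first question (Diakonikolas, 2016). Lechner and Ben-David (2024) ruled out scale invariant dimensions. Lechner and Ben-David (2026) then ruled out scale sensitive ones. Their class, the uniform distributions on hyperplane sections of balls of all dimensions, is not learnable, although each of its countable subclasses is.

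That example leaves the second answer untouched, and even agrees with it. Hyperplanes of a fixed dimension form a VC class that separates the corresponding distributions. A countable subclass has disjoint supports once null sets are deleted, and disjoint sets have VC dimension one. For the full class the VC dimensions are unbounded. So one may still hope that a class is learnable exactly when *some* family of statistics both separates its members and converges uniformly. This condition need not be determined by countable subclasses, so the known impossibility results do not exclude it.

Our main result is that no such characterization holds, even for countable classes over a countable domain and even for agnostic learning. The statistics may depend on the sample size and on the pair of distributions being compared, and they may be unbounded.

The third answer does survive. We show that every learnable dominated class is learned, with no loss in sample size, by a form of regularized ERM for the logarithmic loss. On the way we develop a general technique for lower bounds against all systems of tests at once.

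### 1.1. Related Work

The minimum distance method is due to Yatracos (1985); see Devroye and Lugosi (2001). Later work replaces the Yatracos sets by discriminators designed for the class at hand (Bai et al., 2019; Zhu et al., 2022; Compton and Li, 2026), or by discriminators that read several points at once (Lin et al., 2018). A parallel line builds estimators from pairwise tests (Le Cam, 1973; Birgé, 2006; Baraud et al., 2017). These works give sufficient conditions. We know of no earlier learnable class that defeats every choice of discriminators or tests.

Learnability without uniform convergence is known in other settings (Shalev-Shwartz et al., 2010; Nagarajan and Kolter, 2019). There the loss is part of the problem. Here the learner designs the statistics, and we must rule out every design.

Maximum likelihood can be inconsistent or suboptimal (Bahadur, 1958; Birgé and Massart, 1993). The usual guarantees for its sieved and penalized versions rely on entropy or approximation assumptions (Barron and Cover, 1991; Wong and Shen, 1995). For finite classes, a *randomized* penalty with a guarantee like ours follows from the minimax theorem (Wald, 1950), since posterior sampling is likelihood maximization under a random perturbation (Papandreou and Yuille, 2011). Our rule is deterministic and covers all dominated classes. Its construction adapts the decision list updates of Tosh and Hsu (2022) and Globus-Harris et al. (2022) to level sets of likelihoods.

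The counterexample also borrows several devices:

- an atom that names its distribution (Ben-David et al., 2023);
- priors with matching moments (Lepski et al., 1999);
- a low-degree truncation in the spirit of pseudo-calibration (Barak et al., 2016);
- the passage from short lists to learners used for compression schemes (Ashtiani et al., 2018).

### 1.2. Outline of our results

Section 3 defines discriminators and score tests and states the main result, Theorem 5. It implies that learnability is not characterized by uniform convergence (Corollary 6), and that no single ERM rule need work on all subclasses of a learnable class (Corollary 7).

Section 4 proves that tempered likelihood rules are universal for dominated classes (Theorem 9).

Section 5 presents the lower bound technique (Theorem 12). Section 6 constructs the counterexample and proves Theorem 5.

## 2. Setup

Let $\mathcal X$ be a measurable space and $\Delta(\mathcal X)$ its set of probability measures. We write $d_{\rm TV}(p,q)=\sup_B|p(B)-q(B)|$, and $p(f)$ for the expectation of $f$ under $p$. A learner is a map $\mathcal A:\mathcal X^m\to\Delta(\mathcal X)$ such that $S\mapsto d_{\rm TV}(\mathcal A(S),q)$ is measurable for every $q$.

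**Definition 1 (learnability)** *A learner has $(\varepsilon,\delta)$-success on $\mathcal C\subset\Delta(\mathcal X)$ if for each $p\in\mathcal C$ it satisfies $d_{\rm TV}(\mathcal A(S),p)\le\varepsilon$ with probability at least $1-\delta$ over $S\sim p^m$. It has $\alpha$-agnostic $(\varepsilon,\delta)$-success if for each $p\in\Delta(\mathcal X)$, with the same probability,*
$$d_{\rm TV}(\mathcal A(S),p)\le\alpha\inf_{q\in\mathcal C}d_{\rm TV}(p,q)+\varepsilon .$$
*The least sample sizes allowing this are $m_{\mathcal C}(\varepsilon,\delta)$ and $m^\alpha_{\mathcal C}(\varepsilon,\delta)$. The class is PAC learnable, or $\alpha$-agnostically PAC learnable, if the respective quantity is finite for all $\varepsilon,\delta\in(0,1)$.*

We use the following result on finite classes. The factor 2 is due to Bousquet et al. (2019) and the sample bound to Kale et al. (2026).

**Fact 2** *A class of $K$ distributions over a countable domain has $m^2_{\mathcal C}(\varepsilon,\delta)=O(\varepsilon^{-2}\log(2K/(\varepsilon\delta)))$.*

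The algorithm of Kale et al. is randomized. To make it deterministic, run it with failure probability $\varepsilon\delta$ and average its output over its coins. By Markov's inequality and convexity, this costs a further $\varepsilon$.

## 3. Uniform convergence for distribution learning

For $f:\mathcal X^k\to[0,1]$ and a sample $S$ of size $m\ge k$, let $\hat E_S f$ be the average of $f$ over all $k$-tuples of distinct positions in $S$. For $k=1$ this is the empirical mean.

**Definition 3 (discriminators)** *A family $\mathcal F$ of functions $\mathcal X^k\to[0,1]$ converges uniformly over $\mathcal C$ if*
$$\lim_{m\to\infty}\ \sup_{p\in\mathcal C}\ \mathbb E_{S\sim p^m}\sup_{f\in\mathcal F}|\hat E_Sf-p^k(f)|=0 .$$
*The class $\mathcal C$ is discriminable at order $k$ if for every $\varepsilon>0$ there are such a family and a gap $g>0$ with*
$$\sup_{f\in\mathcal F}|p^k(f)-q^k(f)|\ge g\quad\text{whenever }p,q\in\mathcal C\text{ and }d_{\rm TV}(p,q)\ge\varepsilon .$$

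Up to measurability, a discriminable class is learned by outputting any member that fits all the empirical averages within $g/3$. Totally bounded classes are discriminable at order one. So are classes whose Yatracos sets have finite VC dimension.

### 3.1. Score tests

Estimation by testing asks for less. It only needs the true distribution to win its comparisons against all distant competitors.

**Definition 4 (score tests)** *A score test is a map $T:\mathcal X^m\to\{0,1\}$ of the form*
$$T(x_1,\dots,x_m)=\Phi\big(f_1(x_1),\dots,f_m(x_m)\big),$$
*where the $f_i:\mathcal X\to[-\infty,\infty]$ are arbitrary and $\Phi$ is nondecreasing in each argument. A test system for $\mathcal C$ assigns to each pair of distinct members a score test that decides which of the two beats the other.*

The complement of a score test is a score test. Comparing any sum $\sum_if(x_i)$ with a threshold is a score test. This covers Scheffé tests, likelihood ratio tests and their clipped versions, and the tests behind $\rho$-estimators. Sums may also be replaced by medians, trimmed means or medians of means.

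### 3.2. Learnability does not imply uniform convergence

**Theorem 5** *For every $k\ge1$ there is a countable class $\mathcal C=\mathcal C^k_{\rm chain}$ of finitely supported distributions over a countable domain with the following properties.*

1. *$\mathcal C$ is 2-agnostically PAC learnable. Moreover,*
$$m_{\mathcal C}(\varepsilon,\delta)\le m^6_{\mathcal C}(\varepsilon,\delta)=O\Big(\frac{k}{\varepsilon^2}\log\frac2{\varepsilon\delta}\Big).$$

2. *For every sample size $m$, every test system and every $\eta\in(0,1)$, there are $p\in\mathcal C$ and a finite $\mathcal Q\subset\mathcal C$, all of whose members are at distance at least $1-\eta$ from $p$, such that*
$$\mathbb P_{S\sim p^m}[\text{some }q\in\mathcal Q\text{ beats }p]\ge1-\eta .$$

3. *Let $\eta\in(0,1)$. Suppose that each pair $p,q\in\mathcal C$ at distance at least $1-\eta$ is given a function $f_{pq}=f_{qp}:\mathcal X^k\to[0,1]$ with $|p^k(f_{pq})-q^k(f_{pq})|\ge g$. Then for every $m\ge k$,*
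$$\sup_{p\in\mathcal C}\ \mathbb E_{S\sim p^m}\sup_q|\hat E_Sf_{pq}-p^k(f_{pq})|\ge g/2 .$$

In part 3, each $p$ is only asked to control the functions used in its own comparisons. Part 2 also applies to tests run on a net or a sieve: compare $p$ and $q$ by comparing their representatives.

**Corollary 6** *If a family $\mathcal F$ of functions $\mathcal X^k\to[0,1]$ converges uniformly over $\mathcal C^k_{\rm chain}$, then for every $\eta\in(0,1)$ the class contains $p,q$ with*
$$d_{\rm TV}(p,q)\ge1-\eta\quad\text{and}\quad\sup_{f\in\mathcal F}|p^k(f)-q^k(f)|\le\eta .$$
*Thus there is no order at which discriminability characterizes realizable or agnostic learnability.*

**Proof** Otherwise we could pick all $f_{pq}$ from $\mathcal F$ with $g=\eta$. Part 3 would then contradict uniform convergence. ■

In binary classification, ERM learns every subclass of a learnable class. No loss function has this property here.

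**Corollary 7** *Fix any loss $\ell:\mathcal C^1_{\rm chain}\times\mathcal X\to(-\infty,\infty]$, any real penalty ${\rm pen}(q)$ and any linear order for breaking ties. For all $m$ and $\eta\in(0,1)$ there are a finite subclass $\mathcal C'$ and $p\in\mathcal C'$ such that, with probability at least $1-\eta$ over $S\sim p^m$, the minimizer of $\sum_i\ell(q,x_i)+{\rm pen}(q)$ over $\mathcal C'$ is at distance at least $1-\eta$ from $p$.*

**Proof** Suppose ties between $p$ and $q$ go to $p$. Then $p$ is preferred exactly when
$$\sum_i\big(\ell(q,x_i)-\ell(p,x_i)\big)\ge{\rm pen}(p)-{\rm pen}(q),$$
with the convention $\infty-\infty=\infty$. This is a score test. Apply part 2 and take $\mathcal C'=\{p\}\cup\mathcal Q$. ■

The order in part 3 is optimal up to a constant factor. By part 1, some learner $\mathcal A$ has expected error at most $0.1$ on $O(k)$ points. The functions $d_{\rm TV}(\mathcal A(\cdot),q)$ then separate pairs at distance at least $0.9$ with gap $0.7$. By the triangle inequality, their expected uniform deviation is at most $0.2$.

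**Proof sketch of Theorem 5** We hide a message in a product distribution on a hypercube of very high dimension, with very small biases. The message is carried by the $(k+1)$-th moment of the biases, so $k+1$ points reveal it. The biases are otherwise random. Among the many bias vectors that carry a wrong message, there is then one that fits the sample as well as the true one, as far as scores can tell.

The family of all these distributions is not learnable, because a small sample does not reveal the biases. Attaching to each distribution a visible atom that names it would restore learnability, but it would also supply a test. Instead we hide the bias vector as the message of a second product distribution, hide the biases of the second in a third, and so on. A sample point shows a random initial segment of this chain. The longest few segments in a sample determine everything below them, which is nearly all of the distribution. The chain ends in a naming atom that is too light to be seen at the given sample size. The details are in Section 6.

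## 4. Likelihood is universal for dominated classes

In this section $\mathcal X$ is arbitrary and $\mathcal C$ is a nonempty class dominated by a probability measure $\lambda$. Such a $\lambda$ exists for every countable class and for every class of densities with respect to a $\sigma$-finite measure. We identify each $q\in\mathcal C$ with a finite-valued density with respect to $\lambda$.

**Definition 8 (tempered likelihood rule)** *A tempered likelihood rule is given by a default $q_0\in\mathcal C$ and a finite or infinite sequence of candidates $q_j\in\mathcal C$, weights $\beta_j>0$ and penalties ${\rm pen}_j\in\mathbb R$. Candidates may repeat. Put $s_0=0$ and*
$$s_j(S)=\beta_j\sum_{i=1}^m\log q_j(x_i)-{\rm pen}_j .$$
*The rule outputs $q_j$ for the least $j$ that maximizes $s_j(S)$. The maximum must exist for $\lambda^m$-almost every $S$. Elsewhere the rule outputs $q_0$.*

The rule is proper, and it judges each candidate only by that candidate's own likelihood.

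**Theorem 9** *Let $\mathcal C$ be dominated and let $\mathcal A$ be any learner on $m$ points.*

1. *For every $\eta>0$ there is a tempered likelihood rule $\mathcal B$ on $m$ points such that, for all $p\in\mathcal C$,*
$$\mathbb E_{S\sim p^m}\,d_{\rm TV}(\mathcal B(S),p)\le2\,\mathbb E_{S\sim p^m}\,d_{\rm TV}(\mathcal A(S),p)+\eta .$$

2. *If $\mathcal A$ has $(\varepsilon,\delta)$-success, then some tempered likelihood rule on $m$ points has $(2\varepsilon,3\delta)$-success.*

*In particular, $\mathcal C$ is PAC learnable if and only if it is PAC learnable by tempered likelihood rules.*

### 4.1. Proof of Theorem 9

**Lemma 10** *Let $c_q:\mathcal X^m\to[0,1]$ be measurable for each $q\in\mathcal C$, and let $\eta>0$. There is a tempered likelihood rule $\mathcal B$ such that, for all $p\in\mathcal C$,*
$$\mathbb E_{S\sim p^m}\,c_{\mathcal B(S)}(S)\le\mathbb E_{S\sim p^m}\,c_p(S)+\eta .$$

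**Proof** Write $\Lambda=\lambda^m$ and $L_q(S)=\prod_iq(x_i)$. Choose $q_0$ arbitrarily, and suppose entries $0,\dots,j$ have been chosen. Let $e_j=\max_{i\le j}s_i$, which is finite and nonnegative. Let $u_j(S)$ be the cost $c_q(S)$ of the current output $q$ on $S$. For $q\in\mathcal C$ and $t>0$ define
$$G_j(q,t)=\int_{\{L_q>t\}}(u_j-c_q-\eta)\,d\Lambda,\qquad G_j^*=\sup_{q,t}G_j(q,t).$$

If $G_j^*\le0$, stop. Otherwise choose $(q,t)$ with $G_j(q,t)>G_j^*/2$. As $\beta\to\infty$, the sets $\{\beta\log(L_q/t)>e_j\}$ increase to $\{L_q>t\}$. So for some $\beta$ the set $H_{j+1}=\{\beta\log(L_q/t)>e_j\}$ satisfies
$$\int_{H_{j+1}}(u_j-c_q-\eta)\,d\Lambda>G_j^*/2 .$$
Append the candidate $q$ with weight $\beta$ and penalty $\beta\log t$. The new entry wins exactly on $H_{j+1}$, so
$$\int u_j\,d\Lambda-\int u_{j+1}\,d\Lambda\ \ge\ \eta\,\Lambda(H_{j+1})+G_j^*/2 .$$

Suppose the process never stops. All the integrals $\int u_j\,d\Lambda$ lie in $[0,1]$, so $G_j^*\to0$ and $\sum_j\Lambda(H_j)\le1/\eta$. By the Borel–Cantelli lemma, almost every $S$ lies in finitely many $H_j$. For such $S$ the maximum of the $s_j(S)$ exists and $u_j(S)$ is eventually constant.

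Whether or not the process stops, we obtain a rule $\mathcal B$. By dominated convergence, its cost $u(S)=c_{\mathcal B(S)}(S)$ satisfies
$$\int_{\{L_p>t\}}(u-c_p-\eta)\,d\Lambda\le0\qquad\text{for all }p\in\mathcal C\text{ and }t>0 .$$
Integrating over $t\in(0,\infty)$ gives $\int(u-c_p-\eta)L_p\,d\Lambda\le0$, which is the claim. ■

**Proof of Theorem 9** For part 1, take $c_q(S)=d_{\rm TV}(\mathcal A(S),q)$. Lemma 10 bounds the expected distance between $\mathcal A(S)$ and $\mathcal B(S)$ by the expected error of $\mathcal A$ plus $\eta$. Now apply the triangle inequality.

For part 2, take $c_q(S)=1[d_{\rm TV}(\mathcal A(S),q)>\varepsilon]$ and $\eta=\delta$. Then $\mathcal B(S)$ is within $\varepsilon$ of $\mathcal A(S)$ with probability at least $1-2\delta$, and a union bound finishes the proof. ■

### 4.2. Sharpness and scope

No proper rule can improve the factor 2 in part 1. Let $u$ be uniform on $2N$ points, and let $p_i$ be obtained from $u$ by moving the mass of point $2i$ to point $2i-1$. The constant output $u$ has error $1/(2N)$, while distinct $p_i$ are at distance $1/N$. A proper learner outputs some $p_i$ with probability at most $1/N$ under $u^m$, and hence with probability at most $(m+2)/(2N)$ under $p_i^m$. Now let $N\to\infty$.

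The rule in Theorem 9 depends on the class and the sample size. Its guarantee is for the realizable case, and we make no claim of computational efficiency. We do not know whether all the weights $\beta_j$ can be taken equal.

Theorem 9 applies to $\mathcal C^k_{\rm chain}$. This is consistent with Theorem 5 because the winning candidate may change with the sample. No fixed candidate near $p$ has to beat all the distant ones.

## 5. Lower Bounds against Tests and Discriminators

A standard Bayesian lower bound cannot prove Theorem 5, since it would show that the class is not learnable. We instead place the true distribution among competitors that are correlated with the sample.

In this section $\mathcal X$ and $\mathcal C$ are finite and $n\ge\max(m,2)$. Two distributions are *far* if their distance is at least $1-1/n$. A *box* is a set $B_1\times\dots\times B_m\subset\mathcal X^m$. Put
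$$\gamma_n=n^{-1}(2n^3+1)^{-n^2}.$$

**Definition 11 (lineup)** *An $(n,m,k)$-lineup for $\mathcal C$ is a random tuple, taking finitely many values, of distributions $p_1,\dots,p_n$ on $\mathcal X$ and $\nu_1,\dots,\nu_n$ on $\mathcal X^m$, such that:*

- *(L1) With probability at least $1-1/n$, the $p_a$ all belong to $\mathcal C$ and are pairwise far.*
- *(L2) For every $a$, the distribution $\mathbb E[\nu_a\mid p_a]$ is within $1/n$ of $p_a^m$ in total variation.*
- *(L3) On each set of at most $k$ positions, $\nu_1,\dots,\nu_n$ have the same marginal. All their one-position marginals equal one distribution $\mu$, which may depend on the tuple.*
- *(L4) $|\nu_a(B)-\mu^m(B)|\le\gamma_n$ for every $a$ and every box $B$.*

One should think of $\nu_a$ as the law of the sample, given that $p_a$ is the truth and that the other $p_b$ are its competitors.

**Theorem 12** *Suppose $\mathcal C$ has an $(n,m,k)$-lineup.*

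1. *For every test system, some $p\in\mathcal C$ beats all members of $\mathcal C$ that are far from it with probability at most $5/n$ under $p^m$.*

2. *Let $m\ge k$. If every far pair is given $f_{pq}=f_{qp}:\mathcal X^k\to[0,1]$ with $|p^k(f_{pq})-q^k(f_{pq})|\ge g$, then some $p\in\mathcal C$ satisfies*
$$\mathbb E_{S\sim p^m}\max_q|\hat E_Sf_{pq}-p^k(f_{pq})|\ge g/2-2/n .$$

The following lemma is what allows unbounded scores.

**Lemma 13** *Suppose $|\nu(B)-\mu^m(B)|\le\gamma_n$ for all boxes $B$. If $E$ is the event that each of at most $n$ given score tests accepts, then $\nu(E)\le\mu^m(E)+2/n$.*

**Proof** Consider one test $T=\Phi(f_1,\dots,f_m)$ and one position $i$. For $s=1,\dots,n^3$, let $v_s$ be the least value of $f_i$ with $\mu(f_i\le v_s)\ge s/n^3$. Partition $\mathcal X$ into the level sets $\{f_i=v_s\}$ and the sets of points whose scores lie strictly between consecutive $v_s$, below all of them, or above all of them. There are at most $2n^3+1$ cells. Each is a level set or has $\mu$-mass at most $n^{-3}$.

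Let $f_i^+(x)$ be the maximum of $f_i$ on the cell of $x$, and let $T^+=\Phi(f_1^+,\dots,f_m^+)$. Then $T^+\ge T$.

Replace $f_i$ by $f_i^+$ one position at a time. With the other points fixed, the accepted scores in position $i$ form an upward closed set. So the outcome changes only on a cell that contains both accepted and rejected scores. There is at most one such cell, and it is not a level set. Therefore $\mu^m(T^+\ne T)\le m/n^3$.

Let $E^+\supset E$ be the event that all the rounded tests accept. Then $\mu^m(E^+)\le\mu^m(E)+1/n$. Also, $E^+$ is a disjoint union of at most $(2n^3+1)^{nm}$ boxes. Hence $\nu(E^+)\le\mu^m(E^+)+1/n$. ■

**Proof of Theorem 12** For part 1, let $V_p$ be the set of samples on which $p$ beats all members that are far from it. For $p\notin\mathcal C$ put $V_p=\mathcal X^m$. Let $s=\min_{p\in\mathcal C}p^m(V_p)$. By (L2), $\mathbb E\,\nu_a(V_{p_a})\ge s-1/n$ for every $a$.

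On the event in (L1), let $E_a$ be the set of samples on which $p_a$ beats every $p_b$ with $b\neq a$. These sets are disjoint, and $V_{p_a}\subset E_a$. By (L4) and Lemma 13,
$$\frac1n\sum_a\nu_a(V_{p_a})\le\frac1n\sum_a\mu^m(E_a)+\frac2n\le\frac3n .$$
Taking expectations gives $s-1/n\le3/n+1/n$.

For part 2, let $D_p(S)$ be the maximum in the statement. Set $D_p=0$ if $p\notin\mathcal C$ or if no member is far from $p$. Let $s=\max_{p\in\mathcal C}p^m(D_p)$. By (L2), $\mathbb E\,\nu_a(D_{p_a})\le s+1/n$.

On the event in (L1), put $f=f_{p_1p_2}$. By (L3), $\hat E_Sf$ has the same mean under $\nu_1$ and $\nu_2$. Hence
$$g\le|p_1^k(f)-p_2^k(f)|\le\nu_1(D_{p_1})+\nu_2(D_{p_2}).$$
Taking expectations gives $g(1-1/n)\le2s+2/n$. Since $g\le1$, the claim follows. ■

## 6. A learnable class with no tests and no discriminators

Fix $k\ge1$. For each $n\ge2$ we build a finite class $\mathcal C_n$ on a finite domain $\mathcal X_n$, with the domains pairwise disjoint. We then set $\mathcal X=\bigcup_n\mathcal X_n$ and $\mathcal C^k_{\rm chain}=\bigcup_n\mathcal C_n$. The parameters of block $n$ are
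$$J=n^2,\qquad\zeta=\tfrac12J^{-(k+1)},\qquad\kappa=\frac{\gamma_n}{3n},$$
together with any $\rho>0$ for which $n((1+\rho)^n-1)\le\kappa$.

### 6.1. A code read by $k+1$ points

Let $W=\{i/(k+1):0\le i\le k+1\}$. Define distributions $\pi_0,\pi_1$ on $W$ as follows. The point $i/(k+1)$ gets mass $2^{-k}\binom{k+1}{i}$ under $\pi_1$ if $k+1-i$ is even, and under $\pi_0$ if it is odd. Integration against $\pi_1-\pi_0$ is a positive multiple of a finite difference of order $k+1$. So $\pi_0$ and $\pi_1$ have common moments $M_1,\dots,M_k$, and $\pi_1$ has the strictly larger moment of order $k+1$.

Let $U$ be a finite set of messages and let $R\in\mathbb N$. A *word* is an element $v\in W^{U\times[R]}$. Let $Q_v$ be the product distribution on $\{\pm1\}^{U\times[R]}$ with mean vector $\rho v$.

- A *random word for $u$* has independent entries. Those in row $u$ are drawn from $\pi_1$, and all others from $\pi_0$.
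- The *decoder* maps points $y_1,\dots,y_{k+1}$ to the $u$ that maximizes $\sum_{r\le R}\prod_{i\le k+1}y_i(u,r)$, breaking ties in a fixed order.
- A word $v$ is *valid for $u$* if the decoder returns $u$ with probability at least $1-\zeta$ under $Q_v^{k+1}$.

Since $\zeta<1/2$, a word is valid for at most one message.

**Lemma 14** *If $R$ is large enough, then for every $u\in U$ a random word for $u$ is valid for $u$ with probability at least $1-\zeta$.*

**Proof** Draw the word and then the $k+1$ points. The products $\prod_iy_i(u',r)$ are independent signs. Their mean is $\rho^{k+1}$ times the $(k+1)$-th moment of $\pi_1$ if $u'=u$, and of $\pi_0$ otherwise. By the law of large numbers, the decoder errs with probability at most $\zeta^2$ for large $R$. Now apply Markov's inequality. ■

### 6.2. The class

Let $U_0=[n]$. For $j=1,\dots,J-1$, choose $R_j$ by Lemma 14 for the message set $U_{j-1}$, and put
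$$U_j=W^{U_{j-1}\times[R_j]},\qquad Y_j=\{\pm1\}^{U_{j-1}\times[R_j]}.$$
Thus the words of one layer are the messages of the next.

A *chain* is a tuple $w=(w_0,\dots,w_{J-1})\in U_0\times\dots\times U_{J-1}$. It is *valid* if $w_j$ is valid for $w_{j-1}$ for every $j\ge1$. In a valid chain, each $w_j$ determines all earlier entries.

The domain $\mathcal X_n$ is a disjoint union of $J$ *levels*. Level $j<J$ is $Y_1\times\dots\times Y_j$, and level $J$ is the set of chains. For a chain $w$, define
$$p_w=\frac1J\Big(\sum_{j=1}^{J-1}Q_{w_1}\otimes\dots\otimes Q_{w_j}\ +\ \delta_w\Big),$$
where $\delta_w$ is the point mass at $w$. Let $\mathcal C_n=\{p_w:w\text{ is valid}\}$.

**Lemma 15** *If $w,w'$ are valid and $w_0\neq w_0'$, then $d_{\rm TV}(p_w,p_{w'})\ge1-1/J$.*

**Proof** Call $\sum_x\min(p(x),q(x))=1-d_{\rm TV}(p,q)$ the overlap of $p$ and $q$. Let $o$ be the overlap of $Q_{w_1}$ and $Q_{w_1'}$. Their $(k+1)$-th powers have overlap at least $o^{k+1}$. The decoder shows that this overlap is at most $2\zeta$. So $o\le1/J$. Conditioned on any level below $J$, the distributions $p_w$ and $p_{w'}$ have overlap at most $o$. On level $J$ they have none. ■

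### 6.3. The class is learnable

Given a sample, form a list containing the following members of $\mathcal C^k_{\rm chain}$.

- One fixed member.
- The distribution $p_w$, for each valid chain $w$ that occurs as a sample point.
- At most one member for each set of $k+1$ sample positions whose points lie in a common block, below level $J$. Let $j$ be the lowest of their levels, and apply the decoder to their $Y_j$-components to get $u\in U_{j-1}$. If some valid chain $w'$ has $w'_{j-1}=u$, add $p_{w'}$ for the first such chain.

**Lemma 16** *Let $p\in\Delta(\mathcal X)$, let $p_w\in\mathcal C_n$, and put $D=d_{\rm TV}(p,p_w)$. Draw*
$$N=\lceil2(k+1)/\varepsilon\rceil\cdot\lceil4\ln(1/\delta)\rceil$$
*points from $p$. With probability at least $1-\delta$, the list contains a $q$ with*
$$d_{\rm TV}(p,q)\le D+2\min\{1/J,\ D+\varepsilon\}+2\varepsilon .$$

**Proof** If $p$ gives mass at least $\varepsilon$ to the point $w$, then $w$ occurs in the sample with probability at least $1-\delta$, and we take $q=p_w$. So assume this mass is below $\varepsilon$. Then $1/J\le D+\varepsilon$, and it suffices to find $q$ within $D+2/J+2\varepsilon$ of $p$.

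Let $r=\min(p,p_w)$, a measure of mass $1-D$, and let $r_j$ be its mass on level $j$. We have $r_j\le1/J$ for all $j$, and $r_J<\varepsilon$. Put $\tau=\max(\varepsilon,1/J)$.

If $\sum_{j<J}r_j<\tau$, then $1<D+\tau+\varepsilon$ and the fixed member suffices. Otherwise, let $j^*$ be the largest index with $\sum_{j^*\le j<J}r_j\ge\tau$. Let $r'$ be the restriction of $r$ to levels $j^*,\dots,J-1$, normalized to mass one. Then
$$\varepsilon r'\le p\qquad\text{and}\qquad r'\le Jp_w .$$

By the first inequality, we may generate the sample by marking each position independently with probability $\varepsilon$ and drawing the marked points from $r'$.

Now consider $k+1$ independent points from $p_w$. Given that their levels are below $J$ with minimum $j$, their $Y_j$-components have law $Q_{w_j}^{k+1}$. So the decoder misses $w_{j-1}$ with probability at most $\zeta$. By the second inequality, for $k+1$ independent points from $r'$ this probability is at most $J^{k+1}\zeta=1/2$.

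Split the sample into $\lceil4\ln(1/\delta)\rceil$ equal groups. By Markov's inequality for the waiting time, each group has at least $k+1$ marked points with probability at least $1/2$. So each group independently yields a correct decoding from marked points with probability at least $1/4$. With probability at least $1-\delta$, some group does.

In that case the list contains a $p_{w'}$ with $w'$ valid and $w'_{j-1}=w_{j-1}$ for some $j\ge j^*$. The two chains then agree in all earlier entries, so $p_{w'}$ and $p_w$ coincide on the levels below $j^*$. By the maximality of $j^*$,
$$d_{\rm TV}(p,p_{w'})\le1-\sum_{j<j^*}r_j=D+r_{j^*}+\sum_{j^*<j<J}r_j+r_J\le D+\frac1J+\tau+\varepsilon .$$
Since $\tau\le\varepsilon+1/J$, this is the required bound. ■

### 6.4. The class has lineups

**Lemma 17** *For every $m\le n$, the class $\mathcal C_n$ has an $(n,m,k)$-lineup.*

**Proof** Draw independent chains $w^1,\dots,w^n$, where $w^a_0=a$ and each $w_j^a$ is a random word for $w_{j-1}^a$. Let $p_a=p_{w^a}$.

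We now define $\nu_a$. Fix a layer $j$ and a coordinate $c\in U_{j-1}\times[R_j]$, and write $\theta_b=w_j^b(c)\in[0,1]$. For $y\in\{\pm1\}^m$ put
$$h^a_{j,c}(y)=\prod_{i=1}^m(1+\rho\theta_ay_i)+\sum_{b\ne a}\ \sum_{\substack{I\subset[m]\\1\le|I|\le k}}\rho^{|I|}\big(\theta_b^{|I|}-M_{|I|}\big)\prod_{i\in I}y_i .$$
This function has average one over $y$, and $|h^a_{j,c}-1|\le n((1+\rho)^m-1)\le\kappa$. So it is a probability density with respect to the uniform distribution.

Draw a vector from each $h^a_{j,c}$, independently over the pairs $(j,c)$. The $i$-th entries of the vectors of layer $j$ form a point $z_{i,j}\in Y_j$. Also draw independent levels $l_1,\dots,l_m$, uniform on $[J-1]$. Let $\nu_a$ be the law of $(x_1,\dots,x_m)$, where $x_i=(z_{i,1},\dots,z_{i,l_i})$.

*(L1).* By Lemma 14, all the chains are valid except with probability $nJ\zeta\le1/n$. When they are valid, Lemma 15 shows that the $p_a$ are pairwise far.

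*(L2).* We average the density $\prod_{j,c}h^a_{j,c}$ over the chains $w^b$ with $b\ne a$, one layer at a time, starting from the top.

Condition on $w^a$ and on the layers below $j$ of the other chains. The entries $w_j^b(c)$ with $b\ne a$ are then independent, and each has moments $M_1,\dots,M_k$. So the product of the factors of layer $j$ averages to the product of their first terms. This is the density of $Q_{w_j^a}^m$, which depends only on $w^a$. The factors of the lower layers are fixed by the conditioning.

Doing this for $j=J-1,\dots,1$ gives $\mathbb E[\nu_a\mid w^a]=(p_a^\circ)^m$, where $p_a^\circ$ is $p_a$ conditioned on the levels below $J$. Its distance from $p_a^m$ is at most $m/J\le1/n$. Finally, $p_a$ and $w^a$ determine each other.

*(L3).* For $1\le|I|\le k$, the coefficient of $\prod_{i\in I}y_i$ in $h^a_{j,c}$ is
$$\rho^{|I|}\Big(\sum_{b=1}^n\theta_b^{|I|}-(n-1)M_{|I|}\Big).$$
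It does not depend on $a$, and it depends on $I$ only through $|I|$. These coefficients determine the marginals on at most $k$ positions. Independence across the pairs $(j,c)$ and the levels gives (L3).

*(L4).* The maximal correlation of a pair $(A,B)$ is the largest correlation between a function of $A$ and a function of $B$. Witsenhausen (1975) proved that if the pairs $(A_c,B_c)$ are independent, then the maximal correlation of $((A_c)_c,(B_c)_c)$ is the maximum of those of the individual pairs.

Let $y$ be drawn from $h^a_{j,c}$, and split it into $y_i$ and the remaining entries. Their joint law is at least $(1-\kappa)/(1+\kappa)^2\ge1-3\kappa$ times the product of its two marginals. It is therefore a mixture of that product, with weight $1-3\kappa$, and another coupling of the same marginals. By the Cauchy–Schwarz inequality, its maximal correlation is at most $3\kappa$.

The levels are independent, so Witsenhausen's theorem gives the same bound between $x_i$ and $(x_{i'})_{i'\ne i}$ under $\nu_a$. Apply it to the indicators of $\{x_i\in B_i\}$ and $\{x_{i'}\in B_{i'}\text{ for all }i'>i\}$, for $i=1,\dots,m-1$ in turn. This gives
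$$\Big|\nu_a(B_1\times\dots\times B_m)-\prod_i\mu(B_i)\Big|\le3\kappa m\le\gamma_n .$$
■

### 6.5. Proof of Theorem 5

**Proof** Each block is finite, so the class and the domain are countable and every member is finitely supported.

For part 1, let ${\rm opt}=\inf_{q\in\mathcal C}d_{\rm TV}(p,q)$, and choose $p_w\in\mathcal C$ at distance $D\le{\rm opt}+\varepsilon$ from $p$. By Lemma 16, with probability at least $1-\delta$ the list has a member within $3\,{\rm opt}+7\varepsilon$ of $p$. The list has size at most $1+N+\binom N{k+1}$, whose logarithm is $O(k\log(2/(\varepsilon\delta)))$. Apply Fact 2 to the list on a fresh sample. The error is at most $6\,{\rm opt}+15\varepsilon$ with probability at least $1-2\delta$. Rescaling $\varepsilon$ and $\delta$ gives the stated sample complexity.

For the factor 2, add to the list all members of the blocks with $J<1/\varepsilon$. There are finitely many of them. Either $p_w$ is one of them, or Lemma 16 provides a member within $D+4\varepsilon$ of $p$. Fact 2 then gives error at most $2\,{\rm opt}+11\varepsilon$, from a sample whose size depends only on $k$, $\varepsilon$ and $\delta$.

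For part 2, take $n\ge\max(m,5/\eta)$ and restrict the test system to $\mathcal C_n$ and $\mathcal X_n$. Lemma 17 and part 1 of Theorem 12 give the required $p$. Let $\mathcal Q$ consist of the members of $\mathcal C_n$ that are far from $p$.

For part 3, take $n\ge\max(m,2,1/\eta)$. Lemma 17 and part 2 of Theorem 12 bound the supremum from below by $g/2-2/n$. Let $n\to\infty$. ■
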